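# Risk-aware linear bandits with finitely many actions and contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a risk measure of the reward is linear in $d$ features and is elicited by a convex loss of bounded curvature, Saux and Maillard (2023) obtain regret $\tilde O(d\sqrt T)$. Under the mean criterion, this rate improves to $\tilde O(\sqrt{dT})$ when each round offers only $K$ actions. We determine how much of this improvement survives under risk-aware criteria. The answer depends on a quantity that plays no role for the mean, the number $N$ of distinct contexts. For i.i.d. contexts, we give an algorithm with regret $\tilde O(\sqrt{\Psi T})$, where
$$\Psi=d+N+\sqrt{dN\min(K,dN)},$$
for every risk measure that can be estimated at the parametric rate. We prove a matching lower bound for the conditional value-at-risk, up to logarithms. For quantiles and for every expectile other than the mean, we prove a matching lower bound when $N\le d$, up to a factor $d^{\varepsilon}$. Thus $\tilde O(\sqrt{dT})$ is attainable on a fixed action set, whereas $d$ contexts with $d^2$ actions each already force regret close to $d\sqrt T$.

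## 1 INTRODUCTION

In a linear contextual bandit, an agent repeatedly selects one of several actions described by vectors of $\mathbb R^d$ and learns from the rewards it collects. When the mean reward is linear, optimistic algorithms have regret $\tilde O(d\sqrt T)$ (Abbasi-Yadkori et al., 2011). If the action sets have at most $K$ elements and do not depend on the past, the regret drops to $\tilde O(\sqrt{dT})$, however many different sets occur (Auer, 2002; Chu et al., 2011). A similar bound holds at long horizons for generalized linear bandits with a smooth link (Li et al., 2017).

Saux and Maillard (2023) assume instead that a risk measure, such as an expectile, is linear in the action. Their algorithm LinUCB-CR has regret $\tilde O(d\sqrt T)$ when the risk measure minimizes a convex loss of bounded curvature. Quantiles and the conditional value-at-risk (CVaR) are outside their analysis. For expectiles, the reduction of Farsang et al. (2022) gives $\tilde O(\sqrt{KdT})$. For quantiles, Wen et al. (2026) obtain the square-root dependence on the sparsity level, assuming Lipschitz densities, diverse contexts and $K=O(\log T)$. With $N$ contexts, one can also ignore the features and get $\tilde O(\sqrt{KNT})$. None of these bounds improves on $d\sqrt T$ when $K=d^2$, even for a fixed action set.

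In this work, we identify the joint dependence of the regret on $d$, $K$ and $N$. Over a wide range it is $(dKN)^{1/4}\sqrt T$. A fourth root of $K$ also appears in Jin (2026), who proves the rate $K^{1/4}\sqrt{dT}$ for $K\le d$ under the mean criterion. There it is caused by action sets that adapt to the history. Our contexts are i.i.d., and the difficulty comes from the risk measure.

**Contributions** We introduce an elimination algorithm that plays actions in blocks of geometrically increasing lengths and needs no eliciting loss (Theorem 1). We show that its regret is nearly optimal for CVaR (Theorem 2), and for expectiles and quantiles when $N\le d$ (Theorem 3). Consequently, the dimension dependence of LinUCB-CR can be improved by a factor $\sqrt d$ on a fixed action set of polynomial size, and by no power of $d$ once there are $d$ such sets (Corollary 1).

**Notations** We write $[K]=\{1,\dots,K\}$ and $\|x\|_P^2=\langle x,Px\rangle$, and $\delta_y$ is the Dirac mass at $y$. The usual divergences are denoted by TV, KL and $\chi^2$; recall that $\mathrm{KL}\le\chi^2$. The notation $\tilde O$ hides logarithms of $d,K,N,T$. The positive constants $c,C$ may change from line to line. They are universal in the upper bound. In the lower bounds they may depend on the risk level and on $\varepsilon$.

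## 2 CONTEXTUAL BANDITS WITH RISK AND RECURRING CONTEXTS

There are at most $N$ contexts, each with at most $K$ arms. The pair $(s,a)$ has a known feature vector $x_{s,a}\in\mathbb R^d$ and an unknown reward distribution $\nu_{s,a}$. At time $t$, a context $s_t$ is drawn from a distribution $\mu$, independently of the past. The agent sees it, plays an arm $a_t$ and receives a fresh draw from $\nu_{s_t,a_t}$. We fix a risk measure $\rho$.

**Assumption 1 (Linear Risk).** There is $\theta^*\in\mathbb R^d$ such that $v_{s,a}:=\rho(\nu_{s,a})=\langle\theta^*,x_{s,a}\rangle\in[-1,1]$ for all $(s,a)$.

**Regret** We study the expectation of $\mathcal R_T=\sum_{t=1}^T(\max_a v_{s_t,a}-v_{s_t,a_t})$. The features span at most $KN$ dimensions, so we may restrict attention to $d\le KN$.

The upper bound uses only one more property of $\rho$.

**Assumption 2 (Estimation from Repeated Plays).** There are a known $\sigma\ge1$ and known estimators $\hat\rho_m\colon\mathbb R^m\to[-1,1]$ such that, for $m$ independent draws from any $\nu_{s,a}$ and all $z>0$,
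$$\mathbb P\big(|\hat\rho_m-v_{s,a}|>\sigma z/\sqrt m\big)\le2e^{-z^2}.$$

**Example 1 (Convex Losses).** Saux and Maillard assume that the eliciting loss has curvature at least some $m_{\mathcal L}>0$, and that its derivative at the true risk is $R$-sub-Gaussian. The error of the scalar empirical risk minimizer is then at most the absolute empirical mean of this derivative divided by $m_{\mathcal L}$. After clipping to $[-1,1]$, Assumption 2 holds with $\sigma=\max(1,\sqrt2R/m_{\mathcal L})$. For bounded rewards this covers the $p$-expectile, which is the solution $v$ of $p\,\mathbb E(Y-v)_+=(1-p)\,\mathbb E(v-Y)_+$.

**Example 2 (CVaR and Quantiles).** Let the rewards lie in $[-1,1]$. The measure $\mathrm{CVaR}_\alpha$, for $\alpha\in(0,1)$, is the average of the lowest $\alpha$-fraction of the distribution. It is $(2/\alpha)$-Lipschitz for the sup distance between distribution functions, so the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives $\sigma=2/\alpha$. For the $p$-quantile we always require a density at least $\min(p,1-p)/3$ on $[-1,1]$. The same inequality then gives $\sigma=3/\min(p,1-p)$.

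**Remark 1.** By the theorem of Kiefer and Wolfowitz (1960), a change of basis depending only on the features ensures $\|x_{s,a}\|_2\le1$ and $\|\theta^*\|_2\le\sqrt d$. With these norms, Theorem 1 of Saux and Maillard (2023) still gives $\tilde O(d\sqrt T)$.

## 3 ANALYSIS OF MULTILEVEL ELIMINATION

An empirical risk measure computed from $m$ plays can have bias of order $m^{-1/2}$, as large as its standard deviation. Linear extrapolation to other actions can magnify this bias by $\sqrt d$. We reduce it with the multilevel Monte Carlo method (Giles, 2008; Rhee and Glynn, 2015), used by Asi et al. (2021) to remove bias in stochastic optimization. In $n$ rounds a typical context occurs only $n/N$ times, so a bias of order $\sqrt{N/n}$ remains. A second use of the same data limits its effect.

### 3.1 Design and Algorithm

A policy $\pi$ gives a distribution $\pi(\cdot|s)$ over the arms of each context. We write $\mu\pi$ for the resulting law of the pair $i=(s,a)$, and $V(\pi)=\mathbb E_{\mu\pi}[v_i]$. The next lemma combines the designs of Kiefer and Wolfowitz (1960) and Dudík et al. (2011).

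**Lemma 1 (Exploration Design).** Let $\Pi$ be a nonempty compact convex set of policies and $\hat\mu$ a distribution on contexts. Let $I$ be the set of pairs charged by $\hat\mu\pi$ for some $\pi\in\Pi$. There is $Q\in\Pi$ such that $\hat\mu Q$ has support $I$ and, with $\Sigma=\mathbb E_{\hat\mu Q}[x_ix_i^\top]$,
$$\mathbb E_{\hat\mu\pi}\|x_i\|^2_{\Sigma^{-1}}\le2d,\qquad \mathbb E_{\hat\mu\pi}\big[1/Q(a|s)\big]\le2K\qquad\text{for all }\pi\in\Pi.$$

Here and below we work in the span of $\{x_i:i\in I\}$, where $\Sigma$ is invertible, and we identify $\theta^*$ with its projection on this span.

**Algorithm 1 (MultiElim).** Set $B=\lceil32\log(2KNT)\rceil$ and let $\Pi_0$ contain all policies. For $J=0,1,\dots$, put $n=2^J$ and run the following phase, stopping at time $T$.

1. *Design.* Play any policy of $\Pi_J$ for $Bn$ rounds, and let $\hat\mu$ be the empirical law of their contexts. Take $I,Q,\Sigma$ from Lemma 1 applied to $\Pi_J$, and set
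$$w_i=1+\frac{\|x_i\|_{\Sigma^{-1}}}{\sqrt d},\qquad \gamma=7\sigma\sqrt{\frac{Bd}n},\qquad h_j=\sigma\sqrt{B2^{-j}}.$$

2. *Blocks.* For each repetition $l\in[B]$ and level $j\in\{0,\dots,J\}$, draw $n2^{-j}$ independent pairs from $\hat\mu Q$, called blocks. Level $j$ is *admissible* in context $s$ if $2^j\le n\hat\mu_s$. During the next $8B^2n$ rounds, each context serves its admissible blocks in the order drawn: a block $(s,a)$ of level $j$ receives $2^j$ plays of arm $a$. When a context has no block left, follow $Q$.

3. *Debiasing.* For an admissible block of level $j\ge1$, let $D=\hat\rho_{2^j}-\hat\rho_{2^{j-1}}$, computed from all its rewards and from the first half respectively. At level $0$, let $D=\hat\rho_1$. For inadmissible blocks, let $D=0$. Writing $x$ for the feature vector of a block, set
$$\hat\theta_l=\Sigma^{-1}\sum_{j=0}^J\frac{2^j}n\sum_{\text{blocks of }(l,j)}Dx,\qquad \tilde v_i=\operatorname*{median}_{l\in[B]}\langle\hat\theta_l,x_i\rangle.$$

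4. *Fit.* Find $(\theta,\theta')$ such that
   - (a) $\|\theta-\theta'\|_\Sigma\le2\sigma\sqrt{N/n}$;
   - (b) $|\langle\theta',x_i\rangle-\tilde v_i|\le\gamma w_i$ and $|\langle\theta,x_i\rangle|\le1$ for all $i\in I$;
   - (c) $|\langle\theta,x\rangle-\hat\rho_{2^j}|\le h_j$ for every admissible block, where $j$ is its level.

5. *Elimination.* Let $\hat V(\pi)=\mathbb E_{\hat\mu\pi}\langle\theta,x_i\rangle$. With $e_J$ as in Proposition 1 below, set
$$\Pi_{J+1}=\{\pi\in\Pi_J:\hat V(\pi)\ge\max_{\Pi_J}\hat V-2e_J\}.$$

If an admissible block is unfinished or step 4 is infeasible, set $\Pi_{J+1}=\Pi_J$.

The algorithm does not know $\mu$, and its optimization steps are convex programs. Applying a robust mean separately for each action is an idea of Camilleri et al. (2021).

### 3.2 Bound on the Prediction Error

Constraints (a) and (b) alone give an error of order $\sqrt{dN/n}$. Constraint (c) checks the fit on about $nh^2$ random pairs at accuracy $h$, for every scale $h$. We exploit it through a form of the PAC-Bayesian margin bound (Langford and Shawe-Taylor, 2002; McAllester, 2003).

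**Lemma 2 (Margin Bound).** Let $U_1,\dots,U_m$ be independent copies of a random vector $U$ with $\|U\|_2\le1$. With probability at least $1-\delta$, every $y$ such that $\max_l|\langle y,U_l\rangle|\le1$ satisfies
$$\mathbb P_U\big(|\langle y,U\rangle|>3\big)\le\frac{5\|y\|_2^2\log(4m/\delta)}m.$$

Up to logarithms, this shows that the remaining bias exceeds $h$ on at most a fraction $dN/(n^2h^4)$ of the pairs. This fourth-moment control is the origin of the exponent $1/4$.

**Proposition 1 (Uniform Policy Evaluation).** There is a universal constant $C_1$ with the following property. Consider a phase $J$ that ends by time $T$. Conditionally on earlier phases, with probability at least $1-T^{-2}$, all admissible blocks are finished, step 4 is feasible, and
$$\sup_{\pi\in\Pi_J}|\hat V(\pi)-V(\pi)|\le e_J:=C_1\sigma\sqrt{B\Psi2^{-J}}.$$

### 3.3 Regret Analysis

**Theorem 1 (Regret Upper Bound).** Under Assumptions 1 and 2, Algorithm 1 satisfies
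$$\mathbb E\mathcal R_T\le C\sigma\sqrt{\Psi T}\,\log^{3/2}(2KNT).$$
In particular, on a fixed action set ($N=1$) its expected regret is $O(\sigma\sqrt{dT}\log^{3/2}(2KT))$.

The proofs for this section are in Appendices A and B.

## 4 LOWER BOUNDS

### 4.1 Hiding the Best Arm

We hide a good arm among nearly orthogonal ones, as in lower bounds for misspecified linear models (Du et al., 2020; Lattimore et al., 2020). Our model has to be exactly linear, so the risks of the other arms depend on which arm is good. The task is to keep their rewards from revealing it.

We use $G$ groups of $N_0$ contexts, with $\mu$ uniform on all $N'=GN_0$ contexts, and a set $\mathcal A$ of $K_0\ge2$ arms. A *table* $(\nu_{s,a})_{s\in[N_0],a\in\mathcal A}$ specifies the reward laws of one group.

**Lemma 3 (Hidden Arm).** Let $W$ be a linear space of functions on $[N_0]\times\mathcal A$ with $\dim W\le d/G$. Let $\mathsf P_0$ and $\mathsf P_b,\mathsf P_b'$, for $b\in\mathcal A$, be priors on tables such that:

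- (i) Under $\mathsf P_b$, the function $(s,a)\mapsto\rho(\nu_{s,a})$ belongs to $W$ and takes values in $[-1,1]$. Arm $b$ beats every other arm by at least $\Delta$ in every context.
- (ii) Tables $\nu\sim\mathsf P_b$ and $\nu'\sim\mathsf P_b'$ can be coupled so that they differ only at arm $b$, with $\mathrm{KL}(\nu'_{s,b}\|\nu_{s,b})\le GK_0/(64T)$ for all $s$.
- (iii) For any algorithm, replacing $\mathsf P'_b$ by $\mathsf P_0$ in one group changes the law of the history by at most $1/(8GK_0)$ in total variation.

Then there are features in $\mathbb R^d$ such that every algorithm has $\mathbb E\mathcal R_T\ge\Delta T/4$ on some instance built from the priors $\mathsf P_b$. All these instances satisfy Assumption 1.

To verify (iii), we use priors with matching moments, a method from nonsmooth functional estimation (Lepski et al., 1999; Cai and Low, 2011). Ours come from additive secret sharing. Fix integers $k\ge1$ and $r\ge2$. Let $\lambda_i$ be the law of a sum of $2k$ independent uniform variables on $\{0,\dots,r-1\}$, conditioned on the sum being congruent to $i$ modulo $r$.

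**Lemma 4 (Hidden Residues).** Let $P_0,\dots,P_{2kr}$ be distributions such that $dP_\omega/dP_0$ is a polynomial of degree at most two in $\omega$ and $\chi^2(P_\omega\|P_0)\le N'/T$. Suppose that the contexts of one group carry $H$ independent hidden variables in total, each distributed as some $\lambda_i$. Suppose that a play returns a draw from $P_\omega$, where $\omega$ is a variable of the current context selected by a known, possibly random, rule depending on the arm. Then replacing all the $\lambda_i$ by $\lambda_0$ changes the law of the history by at most $H\sqrt{2/k!}$ in total variation.

### 4.2 Examples

The rewards thus hide $\omega\bmod r$. We now build reward laws whose risk depends on this residue. Call $f\colon\{0,\dots,Z\}\to\mathbb R$ a *profile* if $f(0)=0$ and $|f(j)-f(j-1)|\le1$ for all $j\in[Z]$. The numbers $t_j=(2j-1+f(j)-f(j-1))/(2Z)$ lie in $[(j-1)/Z,j/Z]$. Hence
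$$0\le t_1\le\dots\le t_Z\le1,\qquad t_1+\dots+t_j=\frac{j^2+f(j)}{2Z}.\tag{1}$$

**Lemma 5 (CVaR).** There are $c_0,C>0$, depending only on $\alpha$, with the following property. For every profile $f$ and $0<\eta Z\le c_0$, there are laws $L_{\omega,y}$ on $[-1,1]$, for $\omega\in\{0,\dots,Z\}$ and $|y|\le c_0$, that are affine in $(\omega,y)$ and satisfy
$$\mathrm{CVaR}_\alpha(L_{\omega,y})=y+\frac{\eta(\omega^2+f(\omega))}{4Z},\qquad \chi^2(L_{\omega,y}\|L_{\omega',y'})\le C\big((y-y')^2+\eta^2(\omega-\omega')^2\big).$$

**Lemma 6 (Expectiles and Quantiles).** Let $\rho$ be the $p$-expectile with $p\ne1/2$, or the $p$-quantile. There are $c_0,C>0$ and $\tau$ with $0<|\tau|\le1/2$, depending only on $\rho$, with the following property. For a profile $f$ and $0<2\eta Z\le c_0$, let
$$\xi_j=\eta\Big(j+\tau\,\frac{j^2+f(j)}{2Z}\Big)\in[0,2\eta Z],\qquad 0\le j\le Z.$$
There are laws $\varphi(v)$ on $[-1,1]$, for $0\le v\le c_0$, such that $\rho(\varphi(v))=v$, $\chi^2(\varphi(v)\|\varphi(v'))\le C(v-v')^2$, and $j\mapsto\varphi(\xi_j)$ is affine. For quantiles, these laws satisfy the density condition of Example 2.

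### 4.3 Regret Analysis

In both theorems, the features and the context distribution are fixed and known to the agent. The instances have rewards in $[-1,1]$ and satisfy Assumptions 1 and 2.

**Theorem 2 (Lower Bound for CVaR).** Let $\rho=\mathrm{CVaR}_\alpha$, $K\ge2$, $2\le d\le KN$ and $T\ge\Psi$. Every algorithm has, on some instance,
$$\mathbb E\mathcal R_T\ge c_\alpha\frac{\sqrt{\Psi T}}{\log^5(2dN)}.$$

**Theorem 3 (Lower Bound for Expectiles and Quantiles).** Let $\rho$ be the $p$-expectile with $p\ne1/2$, or the $p$-quantile, and let $\varepsilon>0$. Let $d,K\ge2$, $N\le d\le KN$ and $T\ge\Psi$. Every algorithm has, on some instance,
$$\mathbb E\mathcal R_T\ge c_{p,\varepsilon}\,d^{-\varepsilon}\sqrt{\Psi T}.$$
Moreover, the reward laws have the form $\varphi(\langle\theta^*,x_{s,a}\rangle)$ for a map $\varphi$ known to the agent.

The last property is the factorization used by Saux and Maillard (2023). By Example 1 and Remark 1, the expectile instances therefore satisfy the hypotheses of their Theorem 1. The proofs are in Appendices C to E.

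**Corollary 1.** Fix an expectile level $p\neq1/2$ and $\varepsilon>0$. Let the rewards lie in $[-1,1]$, and let $d\ge2$, $K=d^2$, $N\le d$ and $T\ge2d^2$. The minimax expected regret lies between $c\,d^{-\varepsilon}\sqrt{dNT}$ and $\tilde O(\sqrt{dNT})$. In particular, it is $\tilde O(\sqrt{dT})$ for $N=1$ and at least $c\,d^{1-\varepsilon}\sqrt T$ for $N=d$.

Indeed, $dN\le\Psi\le\min(3dN,2d^2)$ in this range. Table 1 lists all the regimes.

*Table 1: Minimax Regret for $d\le KN$ and $T\ge\Psi$, up to Logarithms and, in the Last Column, a Factor $d^\varepsilon$.*

| Number of actions | CVaR | Expectiles ($p\ne\frac12$) and quantiles, $N\le d$ |
|---|---|---|
| $2\le K\le N/d$ | $\sqrt{NT}$ | does not occur |
| $N/d\le K\le dN$ | $(dKN)^{1/4}\sqrt T$ | $(dKN)^{1/4}\sqrt T$ |
| $K\ge dN$ | $\sqrt{dNT}$ | $\sqrt{dNT}$ |

**Remark 2.** The $1/2$-expectile is the mean, for which the regret is $\tilde O(\sqrt{dT})$ in every row. The exponent of $d$ therefore jumps at $p=1/2$. When $N\le d$, expectiles and CVaR have the same exponents, so elicitability brings no polynomial gain. Theorem 3 cannot hold for all $N$, because the bound of LinUCB-CR does not depend on $N$.

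## 5 CONCLUSION

With finitely many actions, the regret of a risk-aware linear bandit depends on how often an action can be repeated. We have determined this dependence for CVaR with any number of contexts, and for expectiles and quantiles with at most $d$ contexts. We have not optimized the dependence on the risk level, and Theorem 3 loses a factor $d^\varepsilon$. The upper bound requires i.i.d. contexts. The hard reward laws have fine structure at a scale that shrinks with $T$, so smoothness assumptions on the rewards may allow better rates.

## A PROOFS OF LEMMAS 1 AND 2

**Proof of Lemma 1.** Write $\Sigma(\pi)=\mathbb E_{\hat\mu\pi}[x_ix_i^\top]$. Over $\Pi$, let $Q_1$ maximize $\log\det\Sigma(\pi)$ and let $Q_2$ maximize $\sum_{(s,a)\in I}\hat\mu_s\log\pi(a|s)$. By convexity some policy charges all of $I$, so both maxima are finite. The first-order conditions in the direction of $\pi\in\Pi$ give
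$$\operatorname{tr}\big(\Sigma(Q_1)^{-1}\Sigma(\pi)\big)\le d,\qquad \sum_{(s,a)\in I}\hat\mu_s\frac{\pi(a|s)}{Q_2(a|s)}\le\sum_{(s,a)\in I}\hat\mu_s\le K.$$
Take $Q=(Q_1+Q_2)/2$, and use $\Sigma(Q)\succcurlyeq\Sigma(Q_1)/2$ and $Q\ge Q_2/2$. ∎

**Proof of Lemma 2.** For a vector $z$, let $p(z)=\mathbb P_U(|\langle z,U\rangle|>2)$, and let $k(z)$ count the indices $l$ with $|\langle z,U_l\rangle|>2$. Then
$$\mathbb E\,2^{-k(z)}=(1-p(z)/2)^m\le e^{-mp(z)/2}.$$
Let $\Gamma_y$ be the Gaussian law with mean $y$ and covariance $(2\log4m)^{-1}$ times the identity. By Markov's inequality, $\int e^{mp/2}2^{-k}\,d\Gamma_0\le1/\delta$ with probability at least $1-\delta$. On this event, the Donsker–Varadhan inequality gives, for all $y$,
$$\frac m2\int p\,d\Gamma_y\le\log2\int k\,d\Gamma_y+\|y\|_2^2\log(4m)+\log\frac1\delta.$$
For $z\sim\Gamma_y$ and $\|u\|_2\le1$, we have $\mathbb P(|\langle z-y,u\rangle|\ge1)\le1/(2m)$. If $y$ satisfies the hypothesis, it follows that $\int k\,d\Gamma_y\le1/2$ and $\int p\,d\Gamma_y\ge\frac12\mathbb P_U(|\langle y,U\rangle|>3)$. This proves the claim when $\|y\|_2>3$. Otherwise the probability to be bounded is zero. ∎

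## B PROOFS OF PROPOSITION 1 AND THEOREM 1

**Proof of Proposition 1.** Since the phase ends by time $T$, we have $Bn\le T$ and $J+1\le B$. We attach to each admissible block its $2^j$ rewards in advance, independently of the arrival of contexts. All estimators are then defined whether or not the blocks are finished.

We will exclude at most $8KNT$ events, each of probability at most $e^{-B/8}\le(2KNT)^{-4}$. Their union has probability at most $T^{-2}$. Probabilities concerning blocks are conditional on step 1.

**Frequencies and Scheduling** We have $\mathbb E\|\hat\mu-\mu\|_1\le\sqrt{N/(Bn)}$. By McDiarmid's inequality, outside an event of probability $e^{-B}$,
$$\|\hat\mu-\mu\|_1\le3\sqrt{N/n}.\tag{2}$$
A binomial variable $X$ satisfies $\mathbb P(X\ge t)\le e^{-t/6}$ for $t\ge2\mathbb EX$, and $\mathbb P(X\le\mathbb EX/2)\le e^{-\mathbb EX/8}$. We apply these bounds three times for each context $s$.

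- Apply the first to $X=Bn\hat\mu_s$ with $t=\max(B,2\mathbb EX)$. We may assume that $n\hat\mu_s\ge1$ implies $\mu_s\ge\hat\mu_s/2$.
- At an admissible level $j$, the number of blocks in context $s$ has mean $Bn2^{-j}\hat\mu_s\ge B$. We may assume that it is at most twice its mean. The context then needs at most $2B^2n\hat\mu_s$ visits, and none if $n\hat\mu_s<1$.
- If $n\hat\mu_s\ge1$, the number of visits in step 2 has mean $8B^2n\mu_s\ge4B^2n\hat\mu_s$. We may assume that it is at least half its mean.

So all admissible blocks are finished.

**Bias and Variance** Assumption 2 implies $\mathbb E(\hat\rho_m-v_i)^2\le2\sigma^2/m$. Put $\beta_s=(n\hat\mu_s)^{-1/2}$, so that $\mathbb E_{\hat\mu}\beta_s^2\le N/n$. The sum over levels telescopes in expectation:
$$\bar\theta:=\mathbb E\hat\theta_l=\Sigma^{-1}\mathbb E_{\hat\mu Q}[\bar v_ix_i].$$
Here $\bar v_i$ is the expectation of $\hat\rho_{2^j}$ at the largest level $j$ admissible in $s$, and $\bar v_i=0$ if there is no such level. In both cases $|\bar v_i-v_i|\le2\sigma\beta_s$. The function $i\mapsto\langle\bar\theta-\theta^*,x_i\rangle$ is an orthogonal projection of $\bar v-v$ in $L^2(\hat\mu Q)$. Therefore
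$$\|\bar\theta-\theta^*\|_\Sigma\le2\sigma\sqrt{N/n}.$$

Given its pair, a block of level $j$ has $\mathbb ED^2\le12\sigma^22^{-j}$. Blocks are independent, so
$$\operatorname{Var}\langle\hat\theta_l,x_i\rangle\le\sum_{j=0}^J\frac{2^j}n\cdot12\sigma^22^{-j}\|x_i\|_{\Sigma^{-1}}^2\le\frac{\gamma^2w_i^2}4.$$
By Chebyshev's inequality, each repetition deviates from its mean by more than $\gamma w_i$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-B/8}$. We may thus assume $|\tilde v_i-\langle\bar\theta,x_i\rangle|\le\gamma w_i$ for all $i\in I$. By Assumption 2, we may also assume $|\hat\rho_{2^j}-v_i|\le h_j$ for each of the at most $2T$ admissible blocks. Then $(\theta^*,\bar\theta)$ is feasible in step 4.

**Decomposition of the Error** Let $(\theta,\theta')$ be any feasible point. Define
$$u=(\theta-\theta')-(\theta^*-\bar\theta),\qquad z_i=|\langle u,x_i\rangle|/w_i.$$
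Since $\theta-\theta^*=u+(\theta'-\bar\theta)$, constraints (a) and (b) give
$$\|u\|_\Sigma\le4\sigma\sqrt{N/n},\qquad|\langle\theta-\theta^*-u,x_i\rangle|\le2\gamma w_i.\tag{3}$$
We claim that for every $\pi\in\Pi_J$,
$$\mathbb E_{\hat\mu\pi}|\langle\theta-\theta^*,x_i\rangle|\le C\sigma\sqrt{B\Psi/n}.\tag{4}$$
The left side is at most $2$ by (b), so we may suppose $\gamma\le1$. Then $z_i\le2+2\gamma\le4$ for all $i\in I$.

**A Fourth-Moment Bound** Apply Lemma 2, with $\delta=e^{-B}$, at each level $j$. The sample consists of the $m=Bn2^{-j}=nh_j^2/\sigma^2$ blocks of that level, with
$$U=\mathbf 1\{j\text{ is admissible in }s\}\,\frac{\Sigma^{-1/2}x_i}{\sqrt d\,w_i}.$$
Suppose $h_j\ge\gamma$. By (c) and (3), every admissible block of level $j$ has $z_i\le2h_j+2\gamma\le4h_j$. The vector $y=\sqrt d\,\Sigma^{1/2}u/(4h_j)$ therefore satisfies the hypothesis of the lemma, and $\|y\|_2^2\le\sigma^2dN/(nh_j^2)$. Since $\log(4m/\delta)\le2B$,
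$$\mathbb P_{\hat\mu Q}\big(z_i>12h_j\text{ and }j\text{ is admissible in }s\big)\le\frac{10B\sigma^4dN}{n^2h_j^4}.\tag{5}$$

Call $i=(s,a)$ *large* if $z_i>17\max(\gamma,\sigma\sqrt B\beta_s)$. Since $z_i\le12h_0$, a large pair has $12h_j<z_i\le12h_{j-1}\le17h_j$ for some integer $j\ge1$. For this $j$ we have $h_j>\gamma$ and $2^{-j/2}>\beta_s$. The second inequality says that $j$ is admissible in $s$, and in particular $j\le J$. Summing (5) over the levels yields
$$\mathbb E_{\hat\mu Q}\big[z_i^4\mathbf 1\{i\text{ large}\}\big]\le CB^2\sigma^4dN/n^2.$$

**Change of Policy** Let $\pi\in\Pi_J$. Lemma 1 gives $\sum_I\hat\mu_s\pi(a|s)^2/Q(a|s)\le2K$. By Cauchy–Schwarz,
$$\mathbb E_{\hat\mu\pi}\big[z_i^2\mathbf 1\{i\text{ large}\}\big]\le CB\sigma^2\sqrt{dNK}/n.$$
The other pairs contribute at most $17^2(\gamma^2+\sigma^2BN/n)\le CB\sigma^2(d+N)/n$. In addition, (3) gives the uniform bound $z_i^2\le d\|u\|_\Sigma^2\le16\sigma^2dN/n$. Taking the better of the two estimates, we obtain $\mathbb E_{\hat\mu\pi}z_i^2\le CB\sigma^2\Psi/n$.

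By Lemma 1, $\mathbb E_{\hat\mu\pi}w_i^2\le6$. By (3), $|\langle\theta-\theta^*,x_i\rangle|\le(z_i+2\gamma)w_i$. Cauchy–Schwarz now proves (4). Adding (2) proves the proposition. ∎

**Proof of Theorem 1.** In step 2, the assignment of rounds to blocks depends only on the contexts of the blocks and on the arrivals. Given these, the arm played at time $t$ has law $Q(\cdot|s_t)$. Hence the expected regret of any round of phase $J$, given the earlier phases, is at most the largest suboptimality of a policy in $\Pi_J$.

With probability at least $1-1/T$, the conclusion of Proposition 1 holds in every completed phase. As long as it holds, an optimal policy survives and every policy of $\Pi_{J+1}$ is $4e_J$-optimal. Phase $J$ has length between $8B^22^J$ and $9B^22^J$. Thus
$$\mathbb E\mathcal R_T\le2+2\min(T,9B^2)+\sum_{J:\,8B^22^J\le T}9B^22^{J+1}\cdot4e_J\le C\sigma B^{3/2}\sqrt{\Psi T}.$$
For $N=1$ we have $\Psi\le3d$. ∎

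## C PROOFS OF LEMMAS 3 AND 4

**Proof of Lemma 3.** Give each group its own $\dim W$ coordinates, and use the values of a basis of $W$ as features. Independently for each group, draw $b$ uniformly and then a table from $\mathsf P_b$. By (i), Assumption 1 holds.

Fix a group. Let $\mathbb P_b,\mathbb P_b',\mathbb P_0$ be the laws of the history when this group has prior $\mathsf P_b,\mathsf P_b',\mathsf P_0$ and the other groups are unchanged. Let $T_b$ count the plays of arm $b$ in the group. Since $\sum_b\mathbb E_0T_b=T/G$, condition (iii) gives
$$\frac1{K_0}\sum_b\mathbb E_b'T_b\le\frac{9T}{8GK_0}.$$
By (ii), convexity of KL and the chain rule, $\mathrm{KL}(\mathbb P_b'\|\mathbb P_b)\le\frac{GK_0}{64T}\mathbb E_b'T_b$. The inequalities of Pinsker and Jensen, together with (iii), yield
$$\frac1{K_0}\sum_b\mathrm{TV}(\mathbb P_b,\mathbb P_0)\le\frac3{32}+\frac1{16}\le\frac14.$$

Condition on $s_t$ belonging to this group, an event independent of the past. Averaged over $b$, the probability of playing $b$ is $1/K_0\le1/2$ under $\mathbb P_0$, and hence at most $3/4$ under $\mathbb P_b$. This holds for every group and round, so the expected regret under the prior is at least $\Delta T/4$. ∎

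**Proof of Lemma 4.** Under $\lambda_i$, any $2k-1$ of the summands are independent and uniform. So the moments of $\lambda_i$ of order less than $2k$ do not depend on $i$.

At each visit to a context of the group, reveal one draw from $P_\omega$ for every hidden variable $\omega$ of that context. The history can be simulated from these draws, the sequence of contexts and independent randomness. Given the contexts, the samples attached to different variables are independent. It is therefore enough to bound the expected total variation for one variable by $\sqrt{2/k!}$.

Write $dP_\omega/dP_0=1+g_\omega$. If the context occurs $m$ times, the sample has density
$$\sum_{A\subseteq[m]}\mathbb E_{\omega\sim\lambda_i}\prod_{t\in A}g_\omega(y_t)$$
with respect to $P_0^{\otimes m}$. Terms with different $A$ are orthogonal in $L^2(P_0^{\otimes m})$, whichever priors they come from, because $\int g_\omega\,dP_0=0$. Each term has norm at most $(N'/T)^{|A|/2}$. If $|A|<k$, the product is a polynomial of degree less than $2k$ in $\omega$, so the term does not depend on $i$.

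Total variation is at most half the $L^2$ distance between densities, so
$$\mathrm{TV}^2\le\sum_{l\ge k}\binom ml(N'/T)^l.$$
Finally, $m$ is binomial with parameters $T$ and $1/N'$, so $\mathbb E\binom ml\le(T/N')^l/l!$. Hence $\mathbb E\,\mathrm{TV}^2\le\sum_{l\ge k}1/l!\le2/k!$. ∎

## D PROOFS OF LEMMAS 5 AND 6

**Proof of Lemma 5.** Take $c_0=(1-\alpha)/8$ and
$$L_{\omega,y}=\alpha\big(\tfrac12-y\big)\delta_{-1/2}+\alpha\big(\tfrac12+y-\eta\omega\big)\delta_{1/2}+\alpha\eta\sum_{j=1}^Z\delta_{(1+t_j)/2}+\big(1-\alpha-\alpha\eta(Z-\omega)\big)\delta_1.$$
This is a probability measure, affine in $(\omega,y)$. Only three weights vary, and each is at least $\min(\alpha,1-\alpha)/4$. This gives the $\chi^2$ bound.

By (1), the atoms are listed in nondecreasing order. The lowest $\alpha$-fraction consists of the first two atoms and the first $\omega$ terms of the sum. Its average is $y+\frac\eta2(t_1+\dots+t_\omega)$, and (1) gives the stated value. ∎

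**Proof of Lemma 6.** By (1), $\xi_0=0$ and $\xi_j-\xi_{j-1}=\eta(1+\tau t_j)$. We take $c_0\le1/4$.

**Expectiles** Let $\nu$ be a law on $\{\xi_0,\dots,\xi_Z\}$, with distribution function $F$, to be chosen below. Define
$$\varphi(v)=\tfrac12\nu+\tfrac p2\,\delta_{-1/2}+\tfrac{1-p}2\Big((1-g(v))\,\delta_{1/4}+g(v)\,\delta_{3/4}\Big).$$
For $v\in[0,1/4]$, the equation stating that $\varphi(v)$ has $p$-expectile $v$ is equivalent to
$$g(v)=\frac12+4v-\frac2{p(1-p)}\int\big(p(y-v)_+-(1-p)(v-y)_+\big)\,\nu(dy).$$
We take this as the definition of $g$. The function $g$ is continuous and piecewise linear, with slope
$$s_0(1-F(v))+s_1F(v),\qquad\text{where } s_0=4+\frac2{1-p}\ \text{ and }\ s_1=4+\frac2p.$$
Also $|g(0)-1/2|\le2\xi_Z/(1-p)$. For $c_0$ small enough, $g$ therefore takes values in $[1/4,3/4]$ on $[0,c_0]$. Since $g$ is Lipschitz, the $\chi^2$ bound follows.

Because $p\ne1/2$, we have $s_0\ne s_1$. Choose $\tau$ with $0<|\tau|\le1/2$ such that $s_0/(1+\tau)$ lies between $s_0$ and $s_1$. Define $F_j$ by
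$$s_0(1-F_j)+s_1F_j=\frac{s_0}{1+\tau t_j}.$$
By (1), $0\le F_1\le\dots\le F_Z\le1$. We can therefore choose $\nu$ with $F=F_j$ on $[\xi_{j-1},\xi_j)$. Then $g(\xi_j)-g(\xi_{j-1})=s_0\eta$ for every $j$, so $\varphi(\xi_j)$ is affine in $j$.

**Quantiles** Take $\tau=1/2$ and $\kappa=\min(p,1-p)/2$. On $[-1/2,1/2]$, give every $\varphi(v)$ the same density $g$, equal to $\kappa/(1+\tau t_j)$ on $[\xi_{j-1},\xi_j)$ and to $\kappa$ elsewhere. Spread the mass $p-\int_{-1/2}^vg$ uniformly on $[-1,-1/2]$, and the mass $1-p-\int_v^{1/2}g$ uniformly on $[1/2,1]$.

The $p$-quantile is $v$. Both outer masses are at least $\kappa$ and are Lipschitz in $v$. This gives the $\chi^2$ bound, and the density is everywhere at least $2\kappa/3$. Finally, $\int_0^{\xi_j}g=\kappa\eta j$, so $\varphi(\xi_j)$ is affine in $j$. ∎

## E PROOFS OF THEOREMS 2 AND 3

**A Baseline** We first prove, for all three risk measures, the standard lower bound
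$$\mathbb E\mathcal R_T\ge c\sqrt{dT}.\tag{6}$$
Take $N_0=1$, $K_0=\min(K,d)$ and $G=\min(N,\lfloor d/K_0\rfloor)$. Since $d\le KN$, we have $d/2\le GK_0\le d$. Let $W$ contain all functions, and let $\Delta=c\sqrt{d/T}$.

Under $\mathsf P_0=\mathsf P'_b$, every arm has law $L_{0,0}$ for CVaR and $\varphi(0)$ otherwise, where Lemmas 5 and 6 are applied with the zero profile. Under $\mathsf P_b$, arm $b$ has law $L_{0,\Delta}$ or $\varphi(\Delta)$ instead. For small $c$, Lemma 3 applies and gives (6).

**Common Parameters** Set $K_*=\min(K,dN)$ and $X=\sqrt{dNK_*}$, so that $\Psi=d+N+X$. Let $k$ be the least integer with $\sqrt{2/k!}\le1/(8(dN)^3)$. Then $k=O(\log(2dN))$, and Lemma 4 implies condition (iii) of Lemma 3 whenever
$$HGK_0\le(dN)^3.\tag{7}$$
Once $N'$ and $Z$ are specified, we always take
$$\eta=\frac{c_1}Z\sqrt{N'/T},$$
where $c_1$ is a sufficiently small constant depending on $\rho$. Since $N'\le N\le T$, we have $\eta Z\le c_1$.

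The two main constructions use $G=\lceil dN/X\rceil$, $K_0=K_*$ and $r=\lceil\log_2K_*\rceil+1$. Since $X\le dN$,
$$X/2\le dN/G\le\min(X,GK_*).\tag{8}$$

For a power of two $q\ge2r$, the arms are $K_*$ distinct polynomials of degree less than $r$ over the field $\mathbb F_q$. This is the classical Reed–Solomon construction of nearly disjoint sets. Let $u_a\in\{0,1\}^{\mathbb F_q^2}$ be the indicator of the graph of $a$, and let $M(a,b)=\langle u_a,u_b\rangle$. Then
$$M(b,b)=q,\qquad M(a,b)\in\{0,\dots,r-1\}\quad\text{for }a\ne b.\tag{9}$$

**Proof of Theorem 2.** For a given $r$, apply Lemma 5 with $Z=2kr$ and $f(j)=(j\bmod r)/r$. Set
$$P_\omega=L_{\omega,\,-\eta\omega^2/(4Z)}.$$
These laws are quadratic in $\omega$, and $\chi^2(P_\omega\|P_0)\le C\eta^2Z^2\le N'/T$. So Lemma 4 applies to them. Moreover,
$$\mathrm{CVaR}_\alpha(P_\omega)=\frac{\eta\,(\omega\bmod r)}{4Zr}.\tag{10}$$

**The Term $N$** For this paragraph only, take $G=1$, $N_0=N$, two arms and $r=2$. Under $\mathsf P_b=\mathsf P_b'$, the pair $(s,a)$ has law $P_{\omega_{s,a}}$, with independent $\omega_{s,a}\sim\lambda_{\mathbf 1\{a=b\}}$. Under $\mathsf P_0$, all hidden variables have law $\lambda_0$.

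By (10), the risk depends only on the arm, so we can take $\dim W=2$, and the gap is $\eta/(8Z)$. Condition (7) holds with $H=2N$. Lemma 3 gives
$$\mathbb E\mathcal R_T\ge c\sqrt{NT}/k^2.\tag{11}$$

**The Term $X$** We return to the common values of $G,K_0,r$. If $X<32r^2(d+N)$, the better of (6) and (11) is at least $c\sqrt{\Psi T}/(rk^2)$, which suffices. Assume the opposite inequality, so that $\Psi\le2X$.

By (8), $N/G\ge1$ and $d/G\ge X/(2N)\ge16r^2$. Let $N_0=\lfloor N/G\rfloor$, and let $q$ be the largest power of two with $q^2\le d/G$. Then $N'\ge N/2$, $q\ge2r$ and $q^2\ge X/(8N)$. We define the three priors as follows.

- Under $\mathsf P_b'$, the pair $(s,a)$ has law $P_{\omega_{s,a}}$, with independent $\omega_{s,a}\sim\lambda_{M(a,b)\bmod r}$.
- Under $\mathsf P_0$, all the $\omega_{s,a}$ have law $\lambda_0$ instead.
- The prior $\mathsf P_b$ is obtained from $\mathsf P_b'$ by increasing the parameter $y$ of each pair $(s,b)$ by $\eta(q-(q\bmod r))/(4Zr)$.

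The square of this increase is at most $\eta^2q^2\le c_1^2dN/(GT)$. By (8), this is at most $c_1^2$, so the laws are well defined. It is also at most $c_1^2GK_*/T$, so (ii) follows from Lemma 5. Condition (iii) follows from (7), since $H=N_0K_*$ and $HGK_0\le NK_*^2$.

By (9) and (10), under $\mathsf P_b$ every pair has risk exactly $\eta\langle u_a,u_b\rangle/(4Zr)$. This is linear in $u_a$, so (i) holds with $\dim W\le q^2\le d/G$ and $\Delta=\eta q/(8Zr)$. Lemma 3 gives
$$\mathbb E\mathcal R_T\ge c\,\frac{q\sqrt{NT}}{Z^2r}\ge c\,\frac{\sqrt{XT}}{k^2r^3}.$$
Both $k$ and $r$ are $O(\log(2dN))$, which proves the theorem. ∎

**Proof of Theorem 3.** For CVaR, the extra parameter $y$ cancelled the quadratic term in (1). The family of Lemma 6 has a single parameter, so we absorb this term into a few additional features for each context.

**Choice of Parameters** Since $N\le d$, we have $\Psi\le2d+X\le3d^2$. The bound (6) therefore suffices if $X<d^{1+2\varepsilon}$, or if $d$ is below a constant depending on $p$ and $\varepsilon$. We assume that $X\ge d^{1+2\varepsilon}$ and that $d$ is large. In particular, $\Psi\le3X$.

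Let $\ell=\lceil10/\varepsilon\rceil$, and let $q$ be the largest power of two with $q^{2\ell}\le d/(2G)$. By (8),
$$q\le d^{\varepsilon/20},\qquad q^\ell\ge c\sqrt{X/N}\ge c\,d^\varepsilon,\qquad N/G\ge d^{2\varepsilon}/2.\tag{12}$$
Set
$$Z=2krq,\qquad N_0=\Big\lfloor\frac N{2Gq^4}\Big\rfloor,\qquad h=\frac{\eta|\tau|}{2Z}\Big(\frac qr\Big)^\ell.$$
Here $k,r=O(\log d)$. For large $d$, (12) implies
$$q\ge2r,\qquad N_0\ge1,\qquad N'\ge\frac N{4q^4},\qquad h\ge4\eta Z.$$
Apply Lemma 6 with the profile $f(j)=\operatorname{sign}(\tau)\big((j\bmod r)/r\big)^\ell$.

**The Priors** Given $b$, draw independent variables $\omega_s(e)\sim\lambda_{u_b(e)}$ for $s\in[N_0]$ and $e\in\mathbb F_q^2$. Let
$$\zeta_{s,a}=\langle\omega_s,u_a\rangle\in\{0,\dots,Z\},\qquad\text{so that}\quad\zeta_{s,a}\equiv M(a,b)\pmod r.$$
Define
$$v_{s,a}=\eta\Big(\zeta_{s,a}+\frac{\tau\zeta_{s,a}^2}{2Z}\Big)+\frac{\eta|\tau|}{2Z}\Big(\frac{M(a,b)}r\Big)^\ell.\tag{13}$$
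Under $\mathsf P_b$, the pair $(s,a)$ has law $\varphi(v_{s,a})$. Under $\mathsf P_b'$, it has law $\varphi(\xi_{\zeta_{s,a}})$. The prior $\mathsf P_0$ is defined like $\mathsf P'_b$, with every $\omega_s(e)$ drawn from $\lambda_0$.

For $a\ne b$, (9) gives $\zeta_{s,a}\bmod r=M(a,b)$. Hence
$$v_{s,a}=\xi_{\zeta_{s,a}}\le2\eta Z\le h/2\qquad(a\ne b).\tag{14}$$
The first term of (13) lies in $[0,2\eta Z]$, so $v_{s,b}\in[h,2h]$. By (8),
$$h^2\le\eta^2q^{2\ell}\le c_1^2\,\frac{dN}{GT}\le c_1^2\min\Big(1,\frac{GK_*}T\Big).\tag{15}$$
Thus all values lie in $[0,c_0]$, and the priors are well defined.

**Condition (i)** The entries of $u_a$ are $0$ or $1$, so the first term of (13) is linear in $u_a^{\otimes2}$, with coefficients depending on $s$. The second term is linear in $u_a^{\otimes\ell}$, with coefficients common to all contexts of the group. The risk function therefore lies in a fixed space of dimension at most
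$$N_0q^4+q^{2\ell}\le\frac N{2G}+\frac d{2G}\le\frac dG.$$
By (14), the gap is at least $\Delta=h/2$.

**Condition (ii)** By (14), the two tables agree except at arm $b$. There, the divergence is at most $Ch^2$ by Lemma 6. By (15), this is at most $GK_*/(64T)$ when $c_1$ is small.

**Condition (iii)** Put $P_\omega=\varphi(\xi_{q\omega})$ for $0\le\omega\le2kr$. These laws are affine in $\omega$, and $\chi^2(P_\omega\|P_0)\le C\eta^2Z^2\le N'/T$. Since $j\mapsto\varphi(\xi_j)$ is affine,
$$\varphi(\xi_{\zeta_{s,a}})=\frac1q\sum_{e:\,u_a(e)=1}P_{\omega_s(e)}.$$
Under $\mathsf P_b'$ and $\mathsf P_0$, a play of arm $a$ therefore amounts to selecting a uniform point $e$ on the graph of $a$ and drawing from $P_{\omega_s(e)}$. Lemma 4 applies with $H=N_0q^2$. Condition (7) holds because $HGK_0\le NK_*$.

**Conclusion** Lemma 3 and (12) give
$$\mathbb E\mathcal R_T\ge\frac{hT}8\ge c\,\frac{q^\ell\sqrt{N'T}}{r^\ell Z^2}\ge c\,\frac{\sqrt{XT}}{q^4k^2r^{\ell+2}}\ge c\,d^{-\varepsilon}\sqrt{\Psi T}.$$
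The map $\varphi$ depends neither on $b$ nor on the hidden variables, so it can be revealed to the agent. ∎
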